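# Hop Order Matters: Tight Step-Size Limits for Stochastic Gradient Push on the Exponential Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Push (SGP) was introduced for deep learning together with a one-peer schedule in which $n$ nodes cycle through the hops $1,2,4,\dots,n/2$. The mixing matrices commute, so every order of the hops averages exactly in $\log_2 n$ steps. We show that the order nevertheless decides how large a step-size SGP can use on $L$-smooth non-convex problems, even when all nodes sample the same data. For the original order, the limit is $\Theta\big(\frac{\log\log n}{L\log n}\big)$. Above it, there is an objective on which super-polynomially small noise keeps every node, and the network average, away from all stationary points for any prescribed number of iterations. Reversing the order raises the limit to $\Theta(1/L)$. We determine the iteration complexity of both orders up to constant factors, and show that the reversed order is optimal for SGP among all doubly stochastic one-peer schedules. For an arbitrary order, one permutation statistic determines, up to its logarithm, the step-size at which consensus breaks down.

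## 1. Introduction

Data-parallel training gains speed by combining larger mini-batches with larger step-sizes. With exact averaging, this works until the step-size $\gamma$ reaches order $1/L$, where $L$ is the smoothness constant, however many nodes take part. Gossip methods replace the exact average with a few messages per iteration, and their guarantees usually require a step-size that shrinks as the network grows.

Assran et al. (2019) proved that SGP finds stationary points of smooth non-convex objectives at the rate $O(1/\sqrt{nK})$. Their theorem requires the number of iterations $K$ to exceed $n^3$ times a network-dependent constant. They run SGP on the *one-peer exponential graph*, where each node sends to the peer $1$ hop ahead, then $2$ hops ahead, then $4$, and so on. They justify this design by its exact averaging in $\log_2 n$ steps. Later analyses build on the same property and allow step-sizes of order $1/(L\log n)$ (Koloskova et al., 2020; Ying et al., 2021).

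This paper asks how far these guarantees can be improved on that schedule when all nodes draw from one data distribution. The answer depends on the order of the hops, which has no effect on exact averaging. There are three contributions.

1. For the original, increasing order, we construct an objective that traps SGP once $\gamma L\ge C\log\log n/\log n$. We also prove that SGP is stable below a constant multiple of this threshold.
2. For every order, we bound the amplification of gradient noise from above and below in terms of a *pass number* $A\in\{1,\dots,\log_2 n\}$. The decreasing order has $A=1$ and tolerates $\gamma=1/(10L)$ at every network size.
3. We give matching upper and lower bounds on the iteration complexity of the increasing and decreasing orders.

For example, take $\gamma=1/(10L)$ and $n$ large. On our objective the noise has norm at most $n^{-\Omega(\log n)}G$, yet with the original order all gradients along the run have norm at least $G$. With the same matrices in reverse order, SGP satisfies a convergence bound that does not deteriorate with $n$.

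## 2. Preliminaries

**Problem formulation.** A network of $n=2^m$ nodes, $m\ge2$, indexed by $\mathbb Z_n$, minimizes $f(x)=\mathbb E_{\xi\sim D}F(x;\xi)$ over $\mathbb R^d$. All nodes start at one point $x^{(0)}$ with $f(x^{(0)})-\inf f\le\Delta$. No bound is placed on $d$. The letters $c$ and $C$ denote positive absolute constants.

**One-peer exponential graph.** An *order* is an $m$-periodic sequence $(h_k)_{k\ge0}$ whose first $m$ terms are a permutation of $1,2,\dots,n/2$. At iteration $k$, node $i$ keeps half of its mass and sends the other half to node $i+h_k$. The mixing matrices are doubly stochastic, so the PushSum weights stay equal to one and SGP reads

$$
y_i^{(k)}=x_i^{(k)}-\gamma\nabla F(x_i^{(k)};\xi_i^{(k)}),\qquad
x_i^{(k+1)}=\tfrac12\big(y_i^{(k)}+y_{i-h_k}^{(k)}\big). \tag{1}
$$

Assran et al. use the *increasing order* $1,2,\dots,n/2$. (We follow the description and example in their Appendix A; the formula for $h_k$ given there omits the last hop.) The *decreasing order* is $n/2,\dots,2,1$.

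**Exact averaging.** Let $(S^hv)_i=v_{i-h}$, and put
$$P_k=\tfrac12(I+S^{h_k}),\qquad P_{k:j}=P_{k-1}\cdots P_j.$$
These matrices commute. Any $s\le m$ consecutive hops have $2^s$ distinct subset sums modulo $n$. Hence each row of $P_{k:j}$ has $2^{\min(k-j,m)}$ equal nonzero entries, and any $m$ consecutive steps average exactly.

For every $s$, the increasing and decreasing orders have the same set of products of $s$ consecutive matrices. An analysis that uses only these sets cannot distinguish the two orders.

## 3. The Order of the Hops

**Consensus with nonlinear updates.** Consider (1) without noise, started from unequal points. If the iterates are $N$-periodic in $i$, they remain so. If moreover the hop is $N/2$, they become $N/2$-periodic, whatever $f$ is. This suggests defining

$$
N_0=n,\qquad N_{k+1}=\begin{cases}N_k/2&\text{if }h_k=N_k/2,\\ N_k&\text{otherwise.}\end{cases} \tag{2}
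$$

The *pass number* $A$ is the least integer with $N_{Am}=1$. It counts the periods needed to see $n/2,n/4,\dots,1$ as a subsequence. Equivalently, $A-1$ is the number of $j$ for which $2^j$ precedes $2^{j+1}$ within a period. The decreasing order has $A=1$, and the increasing order has $A=m$.

**Frequency doubling.** Disagreement can in fact last this long. Suppose one coordinate equals $\cos(2\pi i/N)$ at node $i$. The hop $N/2$ erases this wave. Just before that hop, a nonlinear gradient step can create a small wave of period $N/2$, which only the hop $N/4$ erases.

In the decreasing order, the hop $N/4$ comes next. In the increasing order, it has just passed, so the new wave has almost a whole period to grow under negative curvature. Each such transfer costs a factor of about $\gamma L$ and gains about $e^{\gamma Lm}$. The two balance at $\gamma L\approx(\ln m)/m$. The next section shows that this is the correct scale.

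## 4. Theoretical Guarantees

We work under three assumptions.

1. (Shared data) The samples $\xi_i^{(k)}$ are independent with law $D$, and $\mathbb E\nabla F(x;\xi)=\nabla f(x)$.
2. (Smoothness) $\mathbb E\|\nabla F(x;\xi)-\nabla F(y;\xi)\|^2\le L^2\|x-y\|^2$ for all $x,y$.
3. (Bounded variance) $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

These are more restrictive than the assumptions of Assran et al., who allow different local distributions and require smoothness only of the expected losses. Our lower bounds therefore apply to their setting. Our upper bounds use the restrictions.

Write $\eta=\gamma L$ and $\bar x^{(k)}=\frac1n\sum_ix_i^{(k)}$. Their two theorems concern the consensus error
$$M^{(k)}=\frac1n\sum_i\mathbb E\|x_i^{(k)}-\bar x^{(k)}\|^2$$
and the two stationarity criteria
$$
\mathcal E^{\rm avg}_K=\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x^{(k)})\|^2,\qquad
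\mathcal E^{\rm loc}_K=\frac1{nK}\sum_{k<K}\sum_i\mathbb E\|\nabla f(x_i^{(k)})\|^2 .
$$

Our main result is the following example.

**Theorem 1.** *Consider the increasing order, and suppose $C(\ln m)/m\le\eta\le1$. For every $G>0$, $K\ge1$ and $\beta\in(0,1)$, there is an instance in dimension $O(n\log(nK/\beta))$ with the following properties.*

- *Every $F(\cdot;\xi)$ is infinitely differentiable and $L$-smooth.*
- *$\sup f-\inf f\le m^CG^2/L$.*
- *$\|\nabla F(x;\xi)-\nabla f(x)\|\le Ge^{-c\eta m^2}$ for all $x$ and $\xi$.*
- *With probability at least $1-\beta$,*
$$\|\nabla f(\bar x^{(k)})\|\ge G\quad\text{and}\quad\|\nabla f(x_i^{(k)})\|\ge G\qquad\text{for all }i\text{ and all }k<K.$$

The conclusion covers every iterate, so selecting the best one does not help. The threshold on $\eta$ is tight up to a constant factor.

**Theorem 2.** *Consider the increasing order under Assumptions 1–3, with $\eta\le(\ln m)/(20m)$. Then*
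$$
\sup_kM^{(k)}\le C\gamma^2\sigma^2,\qquad
\max\{\mathcal E^{\rm avg}_K,\mathcal E^{\rm loc}_K\}\le C\Big(\frac{\Delta}{\gamma K}+\frac{\gamma L\sigma^2}{n}+\gamma^2L^2\sigma^2\Big). \tag{3}
$$

For a general order, the pass number takes the place of $m$.

**Theorem 3.** *Consider any order, with pass number $A$, and put $T=(A+1)m$.*

*(a) Under Assumptions 1–3, if $\eta\le1/4$ then*
$$\sup_kM^{(k)}\le\gamma^2\sigma^2\big(3+2T^3e^{2\eta T}/n\big).$$
*Moreover, (3) holds whenever $\eta\le1/(10A)$.*

*(b) If $C\ln(2A)/A\le\eta\le1$, then for every $\sigma>0$ some instance satisfying Assumptions 1–3 has*
$$\sup_kM^{(k)}\ge\gamma^2\sigma^2e^{c\eta Am}.$$

Thus a family of orders keeps the consensus error at $O(\gamma^2\sigma^2)$ with a step-size independent of $n$ if and only if its pass numbers are bounded. Where both parts apply, the worst-case amplification of the noise is $n^{\Theta(\eta A)}$.

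Finally, fix either stationarity criterion. Let $K^*(\epsilon)$ be the least $K$ for which some constant step-size makes that criterion at most $\epsilon$ on every instance with parameters $(L,\Delta,\sigma)$.

**Theorem 4.** *Suppose $\epsilon\le c\min\{\sigma^2,L\Delta/m^C\}$. Under Assumptions 1–3, and for either criterion,*
$$
K^*_{\rm decreasing}(\epsilon)=\Theta\Big(\frac{L\Delta\sigma^2}{n\epsilon^2}+\frac{L\Delta\sigma}{\epsilon^{3/2}}\Big),
$$
$$
K^*_{\rm increasing}(\epsilon)=\Theta\Big(\frac{L\Delta\sigma^2}{n\epsilon^2}+\frac{L\Delta\sigma}{\epsilon^{3/2}}+\frac{L\Delta}{\epsilon}\cdot\frac{m}{\ln m}\Big).
$$
*The lower bound in the first line holds for SGP with any fixed sequence of doubly stochastic matrices having at most two nonzero entries per row.*

The first term dominates once $K$ is of order $n^3L\Delta/\sigma^2$. In this setting, the network-dependent constant in the iteration requirement of Assran et al. can therefore be removed, and the factor $n^3$ cannot. The two orders differ when the noise is moderate and the step-size limits progress.

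All proofs are in the Supplementary Material.

## 5. Related Work

The closest upper bounds are those of Koloskova et al. (2020) and Ying et al. (2021). For shared data and any hop order, the former gives
$$K=O\Big(L\Delta\Big[\frac{\sigma^2}{n\epsilon^2}+\frac{\sigma\sqrt m}{\epsilon^{3/2}}+\frac m\epsilon\Big]\Big).$$
The latter proves the exact averaging property and obtains $O(n^3\log^2n)$ transient iterations. Both also cover heterogeneous data and need smoothness only of the expected losses. Under our assumptions, Theorem 4 removes the factor $\sqrt m$. It also shows that the factor $m$ becomes exactly $m/\ln m$ for the increasing order and disappears for the decreasing order.

Several papers design schedules that average exactly for general $n$ (Ding et al., 2023; Takezawa et al., 2023). Song et al. (2022) obtain rates with no network-dependent factor from randomized one-peer graphs that contract disagreement in expectation at every step. Such rates were thus already available on other topologies. The exponential graph has no per-step contraction of this kind, since the pattern $(-1)^i$ survives $m-1$ consecutive steps unchanged.

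Neglia et al. (2020), Vogels et al. (2022) and Takezawa et al. (2026) explain the behavior of decentralized SGD through finer properties of the mixing matrix than its spectral gap. The separation proved here is of a different kind, because it holds between two schedules with the same matrices and the same window products. The network-dependent lower bound of Lu and De Sa (2021) places different functions at distant nodes, whereas all nodes in our examples have the same function and starting point.

The proofs borrow several ideas. Comparing interacting nodes with independent copies is the method of propagation of chaos (Sznitman, 1991). Building an objective around a prescribed trajectory follows the spirit of Cartis et al. (2010) and Drori and Shamir (2020). Views and random labels come from the study of anonymous networks (Yamashita and Kameda, 1996; Itai and Rodeh, 1990). The lower bounds for the first two terms of Theorem 4 adapt standard examples, including the piecewise quadratic used for Local SGD by Woodworth et al. (2020) and Glasgow et al. (2022).

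## 6. Conclusion

On the one-peer exponential graph with shared data, the worst-case step-size limit of SGP is $\Theta(\log\log n/(L\log n))$ in the original order and $\Theta(1/L)$ in the reverse order. Reversal uses the same links and the same number of messages.

The separation is asymptotic. The example needs very large $n$, is tuned to a constant step-size, and uses noise that depends smoothly on the iterate. We make no claim about the size of the effect in practical training. For intermediate orders, our lower bound concerns only the consensus error, and a factor $\ln(2A)$ separates the two thresholds in Theorem 3.

## References

- Assran, M., Loizou, N., Ballas, N., and Rabbat, M. Stochastic gradient push for distributed deep learning. *ICML*, 2019.
- Cartis, C., Gould, N., and Toint, P. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 2010.
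- Ding, L., Jin, K., Ying, B., Yuan, K., and Yin, W. DSGD-CECA: Decentralized SGD with communication-optimal exact consensus algorithm. *ICML*, 2023.
- Drori, Y. and Shamir, O. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- Glasgow, M., Yuan, H., and Ma, T. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.
- Itai, A. and Rodeh, M. Symmetry breaking in distributed networks. *Inform. and Comput.*, 1990.
- Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., and Stich, S. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
- Lu, Y. and De Sa, C. Optimal complexity in decentralized training. *ICML*, 2021.
- Neglia, G., Xu, C., Towsley, D., and Calbi, G. Decentralized gradient methods: does topology matter? *AISTATS*, 2020.
- Song, Z., Li, W., Jin, K., Shi, L., Yan, M., Yin, W., and Yuan, K. Communication-efficient topologies for decentralized learning with $O(1)$ consensus rate. *NeurIPS*, 2022.
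- Steele, J. M. An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.*, 1986.
- Sznitman, A.-S. Topics in propagation of chaos. *École d'Été de Probabilités de Saint-Flour XIX*, 1991.
- Takezawa, Y., Sato, R., Bao, H., Niwa, K., and Yamada, M. Beyond exponential graph: Communication-efficient topologies for decentralized learning via finite-time convergence. *NeurIPS*, 2023.
- Takezawa, Y., Koloskova, A., and Stich, S. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.
- Vogels, T., Hendrikx, H., and Jaggi, M. Beyond spectral gap: The role of the topology in decentralized learning. *NeurIPS*, 2022.
- Woodworth, B., et al. Is local SGD better than minibatch SGD? *ICML*, 2020.
- Yamashita, M. and Kameda, T. Computing on anonymous networks, Part I. *IEEE Trans. Parallel Distrib. Syst.*, 1996.
- Ying, B., Yuan, K., Chen, Y., Hu, H., Pan, P., and Yin, W. Exponential graph is provably efficient for decentralized deep training. *NeurIPS*, 2021.

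---

# Supplementary Material

Appendix A proves the upper bounds. Appendix B builds the examples for Theorems 1 and 3(b). Appendix C derives Theorem 4.

## A. Proofs of the Upper Bounds

**Preliminary results.** Put $\rho=1+\eta$. For a random vector $Z$, write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$ and $\operatorname{Var}Z=\|Z-\mathbb EZ\|_2^2$. We use three facts.

- By Assumption 2, applying a gradient step with the same fresh sample to two random points multiplies their $\|\cdot\|_2$-distance by at most $\rho$.
- By (1), $x_i^{(k)}$ and $y_i^{(k)}$ depend on $\xi_l^{(j)}$ only if $i-l$ is a subset sum of $h_j,\dots,h_{k-1}$ modulo $n$.
- (Efron–Stein inequality; Steele, 1986.) Let $Z$ be a square-integrable function of independent variables, and let $Z_s$ be obtained by resampling the $s$-th variable. Then $\operatorname{Var}Z\le\frac12\sum_s\|Z-Z_s\|_2^2$. The vector case follows by summing over coordinates.

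### A.1 Basic Estimates

**Lemma 5.** *Let $\circ$ be a commutative binary operation on any set, and let $\nu_i^{(k+1)}=\nu_i^{(k)}\circ\nu_{i-h_k}^{(k)}$. Then $\nu^{(k)}$ is $N_k$-periodic in $i$. In particular, all its entries agree for $k\ge Am$.*

*Proof.* The update preserves $N$-periodicity. If $\nu^{(k)}$ is $N$-periodic and $h_k=N/2$, then
$$\nu^{(k+1)}_{i-N/2}=\nu^{(k)}_{i-N/2}\circ\nu^{(k)}_{i}=\nu_i^{(k+1)}.\qquad\square$$

**Lemma 6.** *Run (1) from arbitrary deterministic points, not necessarily equal.*

*(i) If $\eta\le1/4$, then $\operatorname{Var}x_i^{(k)}\le\gamma^2\sigma^2(3+k\rho^{2k}/n)$.*

*(ii) Obtain $\tilde y_i^{(k)}$ from $y_i^{(k)}$ by resampling all samples of iterations $j\le k-m$. Then $\|\tilde y_i^{(k)}-y_i^{(k)}\|_2^2\le2\gamma^2\sigma^2k\rho^{2k}/n$.*

*Proof.* Resampling $\xi_l^{(j)}$ changes $y_l^{(j)}$ by at most $\sqrt2\gamma\sigma$ in $\|\cdot\|_2$. By induction and the triangle inequality, for $k>j$ it changes each of $x_i^{(k)}$ and $y_i^{(k)}$ by at most
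$$\sqrt2\,\gamma\sigma\rho^{k-j}[P_{k:j}]_{il}.$$
For $x_i^{(k)}$, the exponent $k-j$ can be replaced by $k-j-1$. Also $\sum_l[P_{k:j}]_{il}^2=2^{-\min(k-j,m)}$. The Efron–Stein inequality gives
$$\operatorname{Var}x_i^{(k)}\le\gamma^2\sigma^2\sum_{s=1}^k\rho^{2(s-1)}2^{-\min(s,m)}.$$
The terms with $s\le m$ sum to at most $1/(2-\rho^2)<3$, which proves (i).

The left side of (ii) is twice the expected variance of $y_i^{(k)}$ conditional on the samples that are kept. Apply the Efron–Stein inequality conditionally. Each of the at most $k$ resampled iterations contributes at most $2\gamma^2\sigma^2\rho^{2k}/n$. $\square$

The next lemma is the usual descent estimate, which also appears in the proof of Lemma 8 of Assran et al.

**Lemma 7.** *Let $\eta\le1$ and $M=\sup_kM^{(k)}$. Then*
$$\mathcal E_K^{\rm avg}\le\frac{2\Delta}{\gamma K}+\frac{\eta\sigma^2}n+L^2M,\qquad \mathcal E_K^{\rm loc}\le2\mathcal E_K^{\rm avg}+2L^2M.$$

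*Proof.* By Jensen's inequality, $f$ is $L$-smooth. Put $a=\nabla f(\bar x^{(k)})$ and $g=\frac1n\sum_i\nabla f(x_i^{(k)})$. Conditional on the past, the expected change of $f(\bar x^{(k)})$ is at most
$$-\gamma\langle a,g\rangle+\frac{L\gamma^2}2\Big(\|g\|^2+\frac{\sigma^2}n\Big)\le-\frac\gamma2\|a\|^2+\frac\gamma2\|a-g\|^2+\frac{L\gamma^2\sigma^2}{2n}.$$
Use $\mathbb E\|a-g\|^2\le L^2M$ and sum over $k$. The second claim follows from smoothness. $\square$

It therefore suffices to prove the first inequality in (3).

### A.2 Proof of Theorem 3(a)

The idea is to apply Lemma 5 to probability laws. For laws $\nu,\nu'$ on $\mathbb R^d$ with finite second moments, let $\nu\circ\nu'$ be the law of
$$\tfrac12\big(Y-\gamma\nabla F(Y;\xi)+Y'-\gamma\nabla F(Y';\xi')\big),$$
where $Y\sim\nu$, $Y'\sim\nu'$ and $\xi,\xi'\sim D$ are independent. This operation is commutative. Let $\mathcal W$ be the quadratic Wasserstein distance. Coupling the two arguments independently gives
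$$\mathcal W(\nu_1\circ\nu_1',\nu_2\circ\nu_2')\le\tfrac\rho2\big(\mathcal W(\nu_1,\nu_2)+\mathcal W(\nu_1',\nu_2')\big).\tag{4}$$

Start (1) from arbitrary deterministic points, and let $\mathcal L_i^{(k)}$ be the law of $x_i^{(k)}$. Define $\nu^{(k)}$ by the recursion of Lemma 5, with $\nu^{(0)}=\mathcal L^{(0)}$.

Any $m$ consecutive hops have distinct subset sums, so $y_i^{(k)}$ and $y_{i-h_k}^{(k)}$ share no sample from an iteration $j>k-m$. Hence $y_i^{(k)}$ and $\tilde y_{i-h_k}^{(k)}$ are independent, and their average has law $\mathcal L_i^{(k)}\circ\mathcal L_{i-h_k}^{(k)}$. Lemma 6(ii) yields
$$\mathcal W\big(\mathcal L_i^{(k+1)},\mathcal L_i^{(k)}\circ\mathcal L_{i-h_k}^{(k)}\big)\le\gamma\sigma\rho^k\sqrt{k/n}.$$
Together with (4) and induction, this gives
$$\max_i\mathcal W(\mathcal L_i^{(k)},\nu_i^{(k)})\le\gamma\sigma k^{3/2}\rho^k/\sqrt n.$$

Suppose $k\le T$ and all $\nu_i^{(k)}$ coincide, with mean $\mu$. The distance between two means is at most the Wasserstein distance between the laws. Lemma 6(i) then gives
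$$M^{(k)}\le\frac1n\sum_i\Big(\operatorname{Var}x_i^{(k)}+\|\mathbb Ex_i^{(k)}-\mu\|^2\Big)\le\gamma^2\sigma^2\big(3+2T^3\rho^{2T}/n\big).$$

From a common starting point, the $\nu_i^{(k)}$ always coincide, which covers $k<Am$. For $k\ge Am$, condition on the iterates at time $(\lfloor k/m\rfloor-A)m$. Between $Am$ and $T$ iterations have passed since then, so Lemma 5 applies. This proves the stated bound.

If $\eta\le1/(10A)$, then $2\eta T\le0.4m$ and $T\le2m^2$. Hence $T^3e^{2\eta T}/2^m$ is bounded by an absolute constant. $\square$

### A.3 Proof of Theorem 2

Theorem 3(a) covers bounded $m$, so assume that $m$ is large. For a possibly random array $v=(v_i)$, put
$$\|v\|_*^2=\frac1n\sum_i\mathbb E\|v_i\|^2,\qquad\mathcal D(v)=\|v-\bar v\mathbf 1\|_*.$$
Since $\bar v\mathbf 1$ is the average of the shifts of $v$, we have $\mathcal D(v)\le\max_h\|(I-S^h)v\|_*$.

Let $X^{(k)}(x)$ be the array of iterates started from the deterministic array $x$, with the same samples used for all starting arrays. Define
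$$\mu^{(k)}=\mathbb EX^{(k)}(x),\qquad\delta_h^{(k)}=X^{(k)}(x)-X^{(k)}(S^hx),\qquad B=2\rho^m\mathcal D(x).$$
The law of the samples is shift-invariant, so
$$\mathbb E\delta_h^{(k)}=(I-S^h)\mu^{(k)},\qquad\|\delta_{h+h'}^{(k)}\|_*\le\|\delta_h^{(k)}\|_*+\|\delta_{h'}^{(k)}\|_*.\tag{5}$$
By (1) and Assumption 2,
$$\delta_h^{(k+1)}=P_k(\delta_h^{(k)}+r_h^{(k)}),\qquad\|r_h^{(k)}\|_*\le\eta\|\delta_h^{(k)}\|_*,\tag{6}$$
where $r_h^{(k)}$ is the difference of the two gradient updates. In particular, $\|\delta_h^{(k)}\|_*\le B$ and $\mathcal D(\mu^{(k)})\le B$ for $k\le m$. We show that $\delta_h^{(m)}$ is much smaller than this.

**Step 1: fluctuations.** Let $j\le k\le m$ and $j<m$. Entry $i$ of $\delta_h^{(j)}$ or $r_h^{(j)}$ depends only on samples of the nodes in $(i-2^j,i]$. The matrix $P_{k:j}$ averages $2^{k-j}$ entries spaced $2^j$ apart, and these entries are independent. For either array $v$, it follows that
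$$\|P_{k:j}(v-\mathbb Ev)\|_*=2^{-(k-j)/2}\|v-\mathbb Ev\|_*.\tag{7}$$
Since $\delta_h^{(0)}$ is deterministic, unrolling (6) gives
$$\|\delta_h^{(k)}-\mathbb E\delta_h^{(k)}\|_*\le3\eta B\qquad(k\le m).\tag{8}$$

**Step 2: the disagreement removed by each hop.** Put $d_l=\|(I-S^{2^l})\mu^{(l)}\|_*$ for $l<m$. By (5) and (6), $\mathcal D(\mu^{(l+1)}-P_l\mu^{(l)})\le\eta B$. The parallelogram identity then gives
$$\tfrac14d_l^2=\mathcal D(\mu^{(l)})^2-\mathcal D(P_l\mu^{(l)})^2\le\mathcal D(\mu^{(l)})^2-\mathcal D(\mu^{(l+1)})^2+2\eta B^2.$$
Hence $\sum_ld_l^2\le4(1+2\eta m)B^2$. By Hölder's inequality,
$$\sum_{l<m}\sqrt{d_lB}\le\sqrt2\,m^{3/4}(1+2\eta m)^{1/4}B.\tag{9}$$

**Step 3: one shift.** Fix $h=2^l$ with $l<m$. For $l\le k\le m$, put $\omega_k=\|\delta_h^{(k)}\|_*$ and $b_k=\|P_{k:l}\delta_h^{(l)}\|_*$. By (6),
$$\omega_k\le b_k+\eta\sum_{j=l}^{k-1}\omega_j.\tag{10}$$
In the increasing order the product telescopes:
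$$P_{k:l}(I-S^{2^l})=2^{-(k-l)}(I-S^{2^k}).$$
So the mean of $P_{k:l}\delta_h^{(l)}$ has norm at most $\min\{d_l,2^{-(k-l)}B\}$, and it vanishes at $k=m$. With (7) and (8), we obtain
$$b_k\le2^{-(k-l)/2}\big(\sqrt{d_lB}+3\eta B\big),\qquad b_m\le3\eta B\,2^{-(m-l)/2}.$$
By (10), the partial sums $\Omega_k=\sum_{j=l}^k\omega_j$ satisfy $\Omega_k\le\rho\,\Omega_{k-1}+b_k$. Therefore
$$\omega_m\le b_m+\eta\,\Omega_{m-1}\le3\eta B\,2^{-(m-l)/2}+4\eta\rho^m\big(\sqrt{d_lB}+3\eta B\big).$$

**Step 4: contraction.** Expand an arbitrary $h$ in binary, and use (5) and (9). This gives
$$\|\delta_h^{(m)}\|_*\le C\eta m^{3/4}(1+\eta m)\rho^mB.$$
Another $m$ iterations multiply this bound by at most $\rho^m$. Since $\rho^{3m}\le m^{3/20}$, for $m\le k\le2m$ we have
$$\mathcal D(\mu^{(k)})\le Cm^{-1/10}(\ln m)^2\,\mathcal D(x)\le\tfrac12\mathcal D(x).$$
Lemma 6(i) now yields $\mathcal D(X^{(k)}(x))^2\le\frac14\mathcal D(x)^2+C\gamma^2\sigma^2$.

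For the actual run and $k\ge m$, condition on the iterates at time $k'=(\lfloor k/m\rfloor-1)m$. We get
$$M^{(k)}\le\tfrac14M^{(k')}+C\gamma^2\sigma^2.$$
For $k<m$, all nodes have the same mean by symmetry, so Lemma 6(i) gives $M^{(k)}\le C\gamma^2\sigma^2$. Induction completes the proof. $\square$

## B. The Construction

The example runs in three phases. First, the nodes turn independent noise into a tiny exact cosine wave. Second, frequency doubling amplifies the wave. Third, the even and odd nodes descend along mirror-image paths whose endpoints average to a point behind the start. Theorem 3(b) needs only the first two phases.

**Normalization.** Let $\kappa=c_0\eta$ for a small absolute constant $c_0$. Taking $C$ large in the theorems ensures
$$20\ln(2A)/A\le\kappa\le c_0.\tag{11}$$
For small $c_0$, this forces $A$, and hence $m\ge A$, to be large. It also implies
$$(2/\kappa)^m\le e^{\kappa Am/20},\qquad(1+\kappa)^{(A-5)m}\ge e^{0.8\kappa Am}.\tag{12}$$

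Below, $O(\cdot)$ hides absolute constants that do not depend on $c_0$. We build an instance for step-size $1$ whose Hessians have norm $O(\kappa)$, and hence at most $\eta$. The function $4\gamma G^2F(x/(2\gamma G);\xi)$ is then $L$-smooth. With step-size $\gamma$, its iterates are the original ones multiplied by $2\gamma G$, and its gradients are multiplied by $2G$.

Renumber the iterations so that $h_0=1$ and the run starts at some $k_0\in(-m,0]$. For the increasing order, $k_0=0$. Define $N_k$ by (2) for the renumbered sequence. Then
$$N_k\ge4\qquad\text{for }0\le k\le(A-3)m.\tag{13}$$
Otherwise $N_{(A-2)m}=1$, and the first $A-1$ original periods would contain $n/2,\dots,1$ as a subsequence.

### B.1 A Fixed Objective with Time-Dependent Updates

Write $x=(t,z)$ and $z=(v,u,w)$, where $t,v,u$ are scalars and $w=(w_0,\dots,w_m)$ is a list of vector registers. The coordinate $t$ serves as a clock. All nodes start at $t=k_0$ and $z=0$.

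Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. In every dimension, $\chi(\|z\|/r)$ has gradient $O(1/r)$ and Hessian $O(1/r^2)$.

Call a smooth function $\psi(z)$ *admissible* if its value, gradient and Hessian are $O(\kappa)$ on $\|z\|\le8$. For admissible $\psi_0,\dots,\psi_{k^*}$, with $k^*<m^2$, set
$$F(x;\xi)=U(t,v)+\chi(\|z\|/16)\sum_{k=0}^{k^*}\chi(t-k)\,\psi_k(z).\tag{14}$$
Only $\psi_0$ will depend on $\xi$. The summands have disjoint supports, so the second term has value, gradient and Hessian $O(\kappa)$ everywhere. It vanishes for $|v|\ge8$.

To define $U$, let
$$\lambda=20(\ln m)/m,\qquad R=m^5,\qquad H(s)=1-\chi(s/4),\qquad\tilde t=t\,\chi(t/m^4).$$
By (11) and $A\le m$, we have $\lambda\le\kappa$. For a parameter $\theta\in[0,2m^2]$ chosen later, put
$$U(t,v)=-\tilde t-\tfrac\lambda2v^2\chi(v/m^{41})+\theta\,\tilde t\,H(v/R).$$
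The derivatives $U_{tt}$, $U_{tv}$ and $U_{vv}$ are $O(m^{-2})$, $O(m^{-3})$ and $O(\lambda)$ respectively, and $|U|\le m^{83}$. Thus $F$ has Hessian $O(\kappa)$ and range $m^{O(1)}$. On the box $\mathcal B=\{|t|\le3m^3,\ |v|\le m^{40}\}$,
$$U(t,v)=-t-\tfrac\lambda2v^2+\theta tH(v/R).\tag{15}$$
Here $H(v/R)=0$ for $|v|\le R$, and $H(v/R)=1$ for $|v|\ge2R$.

If $t=k\in\{0,\dots,k^*\}$, $v=0$ and $\|z\|\le4$, a gradient step on $F$ is exactly
$$t\mapsto k+1,\qquad z\mapsto z-\nabla\psi_k(z).$$
At integers $t\in(-m,0)$ with $v=0$, the step only advances the clock. We may therefore prescribe a different admissible function for each iteration.

**Lemma 8 (Table lookup).** *Let $p$ and $q$ be disjoint blocks of $z$. Let $\mathcal P$ be a finite set of values of $p$ with pairwise distances at least $\delta\in(0,1]$, and let $g$ be a map on $\mathcal P$ with $\|g\|\le\kappa\delta$. There is an admissible $\psi$ with the following property. Whenever $\|(p-p',q)\|\le\delta/4$ for some $p'\in\mathcal P$, a gradient step on $\psi$ adds $g(p')$ to $q$ and changes nothing else.*

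*Proof.* Take
$$\psi=-\sum_{p'\in\mathcal P}\langle g(p'),q\rangle\,\chi\big(\|(p-p',q)\|/\delta\big).$$
The summands have disjoint supports. Each has value $O(\kappa\delta^2)$, gradient $O(\kappa\delta)$ and Hessian $O(\kappa)$. On the stated ball, $\psi=-\langle g(p'),q\rangle$. $\square$

### B.2 From Noise to a Wave

A sample $\xi$ is a uniform label in $\{1,\dots,J\}$. Let $\xi_i$ be the label drawn by node $i$ at iteration $0$. These labels are distinct with probability at least $1-n^2/J$.

Define the *views*
$$V_i^{(0)}=\xi_i,\qquad V_i^{(k+1)}=\{V_i^{(k)},V_{i-h_k}^{(k)}\},$$
where braces denote an unordered pair with repetition allowed. Let $\mathcal V_k$ be the set of all such nested pairs of depth $k$. Then $|\mathcal V_k|\le J^{2^k}$.

**Lemma 9.** *There is a function $\Gamma:\mathcal V_{m+1}\to[-1,1]$ with the following property. If the labels are distinct and $o$ is the node with the smallest label, then*
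$$\Gamma(V_i^{(m+1)})=\cos\big(2\pi(i-o)/N_{m+2}\big)\qquad\text{for all }i.$$

*Proof.* We first show, for one distinct labeling, that $V_i^{(k)}=V_{i'}^{(k)}$ implies $i\equiv i'\pmod{N_k}$. This is clear for $k=0$. By induction, equality at depth $k+1$ gives one of two cases modulo $N_k$: either $i\equiv i'$, or both $i\equiv i'-h_k$ and $i-h_k\equiv i'$. In the second case $N_k$ divides $2h_k$. Then $N_k$ divides $h_k$ or $h_k=N_k/2$, and in both situations $i\equiv i'\pmod{N_{k+1}}$.

Now suppose that node $i$ under a distinct labeling $\xi$ and node $i'$ under a distinct labeling $\xi'$ have the same view of depth $m+1$. Translate both labelings so that the smallest label is at node $0$.

The subset sums of $h_1,\dots,h_m$ cover $\mathbb Z_n$. The view therefore reveals the set of all pairs $V_l^{(1)}=\{\xi_l,\xi_{l-1}\}$. These pairs form an $n$-cycle on the labels. Hence either $\xi'_l=\xi_l$ for all $l$, or $\xi'_l=\xi_{-l}$ for all $l$.

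In the reflected case, induction gives $V_l^{(k)}[\xi']=V^{(k)}_{s_k-l}[\xi]$, where $s_k=h_0+\dots+h_{k-1}$. Since $s_{m+1}=n$, both cases yield $V_i^{(m+1)}[\xi]=V_{\pm i'}^{(m+1)}[\xi]$. By the first paragraph, $i\equiv\pm i'\pmod{N_{m+1}}$. As $N_{m+2}$ divides $N_{m+1}$, the two cosines agree. So $\Gamma$ is well defined on these views, and we set it to zero on all others. $\square$

**Encoding the views.** For each $k\le m$, choose unit vectors $(e_V)_{V\in\mathcal V_k}$ whose pairwise inner products are at most $1/10$ in absolute value. Random sign vectors and Hoeffding's inequality show that dimension $O(2^k\log J)$ suffices. This is the dimension of the register $w_k$, so $d=O(n\log J)$.

The midpoints $\frac12(e_V+e_{V'})$ of distinct unordered pairs are at least $1/2$ apart. Indeed, twice their difference is a combination of at most four of the vectors, with squared coefficients summing to at least $2$. The corresponding Gram matrix has smallest eigenvalue at least $0.7$.

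**Iterations $0,\dots,m+1$.** Let $\alpha\in(0,\kappa]$ be fixed below, and put $\alpha_k=\alpha(\kappa/2)^k$.

- At iteration $0$, use $\psi_0=-\alpha\langle e_\xi-\mathbb Ee_\xi,w_0\rangle$. This adds $\alpha(e_{\xi_i}-\mathbb Ee_\xi)$ to $w_0$ at node $i$.
- At iteration $k\in\{1,\dots,m\}$, the register $w_{k-1}$ has been averaged exactly once since it was written. It therefore encodes $V_i^{(k)}$ in a set with pairwise distances at least $\alpha_{k-1}/2$. Use Lemma 8 to add $\alpha_ke_{V_i^{(k)}}$ to $w_k$.
- At iteration $m+1$, read $w_m$ in the same way and add $\alpha_{m+1}\Gamma(V_i^{(m+1)})$ to $u$.

Since $\psi_0$ has mean zero, $\|\nabla F-\nabla f\|=O(\alpha)$ everywhere.

The lookups give exactly the same outputs if all nodes begin iteration $0$ with a common offset $w=w^\circ$ satisfying
$$\|w^\circ\|\le\alpha_m/8.\tag{16}$$
This is because averaging preserves the offset, and it is within the tolerance of Lemma 8 at every lookup. Throughout this phase, $\|w\|\le4\alpha$.

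### B.3 Amplifying the Wave

Assume that the labels are distinct. Let $k^*\ge(A-3)m$ be an iteration with $N_{k^*}\ge4$, to be specified later. For $m+2\le k\le k^*$, we maintain
$$u_i^{(k)}=a_k\cos\big(2\pi(i-c_k)/N_k\big),\tag{17}$$
where $a_k>0$ and $c_k-o\in\frac12\mathbb Z$ are deterministic.

A hop $h$ acts on a wave of period $N$ in one of three ways.

- If $h\ge N$, it leaves the wave unchanged.
- If $h=N/2$, it erases the wave.
- If $h\le N/4$, it multiplies the amplitude by $\cos(\pi h/N)$ and shifts the center by $h/2$.

By (2), $h_{m+1}\ne N_{m+2}/2$, so (17) holds at $k=m+2$. For $m+2\le k<k^*$, we choose $\psi_k$ as follows.

*Growth steps.* If $h_k\ne N_k/2$, use $\psi_k=\frac\kappa2(\|w\|^2-u^2)$. This multiplies $u$ by $1+\kappa$ and $w$ by $1-\kappa$.

*Doubling steps.* If $h_k=N_k/2$, use $\psi_k=-\kappa a_k^2\varphi(u/a_k)$. Here $\varphi$ is a fixed smooth, compactly supported function with $\varphi'(s)=2s^2-1$ on $[-1,1]$. The gradient step maps
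$$a_k\cos\phi\ \longmapsto\ a_k\cos\phi+\kappa a_k\cos2\phi.$$
The hop erases the first term and preserves the second. Thus (17) continues with $a_{k+1}=\kappa a_k$ and $c_{k+1}=c_k$.

All $a_k$ are proportional to $\alpha$. Choose $\alpha$ so that $\max_{m+2\le k\le k^*}a_k=1$.

To bound $\alpha$, note that a wave of period $N$ meets each hop at most once before it is erased. Its total damping is therefore at least
$$\prod_{h\in\{1,2,4,\dots,N/4\}}\cos\frac{\pi h}N=\frac2{N\sin(\pi/N)}\ge\frac2\pi.\tag{18}$$
At most $m-2$ different periods occur, and there are at least $k^*-2m\ge(A-5)m$ growth steps. Hence
$$1\ge a_{k^*}\ge\alpha(\kappa/2)^{2m}(1+\kappa)^{(A-5)m}.$$
By (12),
$$\alpha\le e^{-\kappa Am/2}\le\kappa.\tag{19}$$
In particular, all the $\psi_k$ are admissible, and $\|z\|\le4$ at every iterate so far.

### B.4 Proof of Theorem 3(b)

Take $k^*=(A-3)m$, which is allowed by (13). Put $\psi_{k^*}=0$, $\theta=0$ and $J=2n^2$. The labels are distinct with probability at least $1/2$.

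On that event, consider an iteration with $a_k=1$. Since $N_k\ge4$, the wave (17) has mean zero and mean square $1/2$ over the nodes. Thus $M^{(k)}\ge1/4$, while the noise variance is $O(\alpha^2)$. By (19), their ratio is at least $e^{\kappa Am/2}$. Rescaling gives the claim for every $\gamma$ and $\sigma$. $\square$

### B.5 Proof of Theorem 1

Now the order is increasing and $A=m$.

**Separating even and odd nodes.** In (2), the period $2^{m-j}$ is halved at iteration $(j+1)(m-1)$. The period $8$ is therefore halved at iteration $(m-3)m+2$, and the period $4$ at iteration $(m-2)m+1$. Exactly one hop equal to $1$ lies between them, and only this hop shifts the center by a non-integer. Let $k^*$ be the one of these two iterations at which $c_{k^*}\in\mathbb Z$.

From one halving iteration to the next, the amplitude is multiplied by at least $\frac2\pi\kappa(1+\kappa)^{m-2}\ge1$. By (18), every $a_k$ is at most $\pi/2$ times the amplitude at the next halving iteration. Hence $a_{k^*}\ge1/2$.

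At iteration $k^*$, the value $u_i$ lies in $a_{k^*}\{0,\pm1/\sqrt2,\pm1\}$, a set with pairwise distances at least $1/8$. This value determines $i-c_{k^*}$ up to sign modulo $N_{k^*}\in\{4,8\}$, and so determines its parity. Let $\psi_{k^*}$ be the lookup that adds $\frac\kappa8(-1)^{i-c_{k^*}}$ to $v$.

The hop $h_{k^*}\in\{2,4\}$ then erases $u$ and preserves $v$.

During the amplification phase, $w$ was only averaged and multiplied by common scalars, for more than $m$ iterations. It is therefore equal at all nodes, and by (12),
$$\|w\|\le4\alpha(1-\kappa)^{(m-5)m}\le\alpha_m/8.$$
So after iteration $k^*$, every node has $t=k^*+1$, $u=0$, and a common $w$ satisfying (16). The two parity classes have $v=\pm\kappa/8$.

**Rewinding the clock.** Let $k'$ be the next multiple of $m$ after $k^*$. Then $\ell=k'-k^*\in\{m-2,m-1\}$. Consider $\ell$ steps of gradient descent on (15), started from $(k^*+1,\kappa/8)$:
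$$t^+=t+1-\theta H(v/R),\qquad v^+=(1+\lambda)v-\theta tH'(v/R)/R.$$

For every $\theta\in[0,2m^2]$, we have $|t|\le3m^3$ throughout. The last term in $v^+$ is then $O(1)$, and it vanishes unless $v\ge R$. Consequently
$$(1+\lambda/2)v\le v^+\le(1+2\lambda)v.\tag{20}$$
The upper bound gives $v\le e^{2\lambda m}=m^{40}$, so the trajectory stays in $\mathcal B$. The lower bound shows that, before the last step,
$$v\ge\tfrac\kappa8(1+\lambda/2)^{m-3}\ge2R.$$

The final value of $t$ is continuous in $\theta$. At $\theta=0$, it equals $k'+1\in(0,m^2]$. At $\theta=2m^2$, it is at most $-m^2$, because $H=1$ in the last step. Choose $\theta$ so that the final value is exactly $1-m$.

This trajectory is also a gradient descent trajectory of $F$. While $v\le R$, the clock only increases, so $t\ge k^*+1$. Afterwards $v>R>8$. In both cases the second term of (14) vanishes in a neighborhood of the iterate.

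The hops in iterations $k^*+1,\dots,k'-1$ are even, so they only average identical points. Since $U$ is even in $v$, one parity class follows the trajectory above and the other follows its mirror image. The hop at iteration $k'$ equals $1$ and brings every node to
$$(t,v,u)=(1-m,0,0).$$

After $m-1$ further iterations, the clock reads $0$ and the iteration number is a multiple of $m$. The common value of $w$ still satisfies (16). The entire cycle now repeats with fresh labels.

**Gradients along the cycle.** Throughout the cycle, the $(t,v)$-coordinates of every node and of the average lie in $\mathcal B$, and the average has $v=0$.

- If $|v|\le R$, then $\partial_tf=-1+O(\kappa)$, so $\|\nabla f\|\ge1/2$.
- If $|v|>R$, then (20) gives $|\partial_vf|\ge\lambda R/2\ge1$.

Take $J=\lceil Kn^2/\beta\rceil$. With probability at least $1-\beta$, the labels are distinct in every cycle that begins before iteration $K$. The dimension is $O(n\log(nK/\beta))$.

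After rescaling, all these gradients have norm at least $G$. The range of $f$ is $m^{O(1)}\gamma G^2\le m^CG^2/L$. By (19), the noise has norm $O(\alpha G)\le Ge^{-\kappa m^2/4}$. $\square$

## C. Proof of Theorem 4

**Upper bounds.** Apply (3) with
$$\eta=c\min\{\sqrt\epsilon/\sigma,\ n\epsilon/\sigma^2,\ \eta_{\max}\},\qquad K=\lceil CL\Delta/(\eta\epsilon)\rceil.$$
Here $\eta_{\max}=1/10$ for the decreasing order, by Theorem 3(a). For the increasing order, $\eta_{\max}=(\ln m)/(20m)$, by Theorem 2. Since $\epsilon\le\sigma^2$, these choices give the stated bounds.

**Lower bounds for all one-peer schedules.** Fix doubly stochastic matrices with at most two nonzero entries per row. Suppose that $(\gamma,K)$ makes one of the two criteria at most $\epsilon$ on every instance. Put $\eta'=\min\{\eta,1\}$. All test instances below are one-dimensional.

*The horizon must be long.* Let $g=\sqrt{2\epsilon}$ and start at $0$ without noise. Let $f'=-g$ up to the point $\Delta/(2g)$, after which $f'$ rises with slope $L$ to $0$ and stays there. The initial gap is $\Delta/2+\epsilon/L\le\Delta$. If $\gamma K\le\Delta/(4\epsilon)$, both criteria equal $2\epsilon$. Hence $\gamma K>\Delta/(4\epsilon)$.

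On $f=Lx^2/2$ started at $\sqrt{2\Delta/L}$, the term $k=0$ alone forces $K\ge2L\Delta/\epsilon$. Combining the two conditions,
$$\eta'K\ge L\Delta/(4\epsilon)\ge10.\tag{21}$$

In the next two instances, the starting point is $0$ and $F(x;\xi)=f(x)+\sigma\xi x$, where $\xi$ is a uniform sign.

*Noise in the average.* Take $f=\eta'x^2/(2\gamma)$. For $k\ge K/2$, (21) gives
$$\mathbb E(\bar x^{(k)})^2=\frac{\gamma^2\sigma^2}n\sum_{j<k}(1-\eta')^{2j}\ge\frac{\gamma^2\sigma^2}{4n\eta'}.$$
By Jensen's inequality, both criteria are at least $c\eta'\sigma^2/n$.

*Bias from disagreement.* Take $f'(x)=\frac{\eta'}\gamma\big(\frac34x+\frac14|x|\big)$. For $k\ge1$, each $x_i^{(k)}$ contains a fresh independent sign with coefficient at least $\gamma\sigma/2$ in absolute value. Thus $\mathbb E|x_i^{(k)}|\ge\gamma\sigma/2$. The means $\mu_k=\mathbb E\bar x^{(k)}$ satisfy $\mu_1=0$ and
$$\mu_{k+1}\le(1-\tfrac34\eta')\mu_k-\tfrac18\eta'\gamma\sigma\qquad(k\ge1).$$
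By (21), $\mu_k\le-\gamma\sigma/7$ for $k\ge K/2$. Since $|f'(x)|\ge\eta'|x|/(2\gamma)$, Jensen's inequality shows that both criteria are at least $c\eta'^2\sigma^2$.

The last two instances force
$$\eta'\le C\min\{n\epsilon/\sigma^2,\ \sqrt\epsilon/\sigma\}.$$
Substituting into (21) gives the first two terms of the lower bound. When $\epsilon\le c\sigma^2$ with $c$ small, it also gives $\eta=\eta'<1$.

**The additional term for the increasing order.** Suppose $\eta\ge C(\ln m)/m$. Apply Theorem 1 with $G^2=4\epsilon$ and $\beta=1/2$. By the hypothesis on $\epsilon$, that instance has noise at most $\sigma$ and initial gap at most $\Delta$. Both criteria are then at least $2\epsilon$, a contradiction.

Hence $\eta<C(\ln m)/m$, and (21) gives
$$K\ge c\,\frac{L\Delta}\epsilon\cdot\frac m{\ln m}.\qquad\square$$
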